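\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{itheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\imi}{I^{id}}
\newcommand{\fmi}{I^{fa}}
\newcommand{\normal}{\mathrm{normal}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{Information and Calibration: Sharp Limits for Posterior Predictive Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what Cademartori's identifiability and falsifiability mutual informations, $\imi$ and $\fmi$, guarantee about the calibration of a posterior predictive $p$-value. For every Lipschitz convex measure of dispersion, we give a lower bound that holds for all models and all tie-free test statistics. Whenever $\fmi\leq-\log 2$, this bound is the exact worst case among models with the given values of $\imi$ and $\fmi$. It depends only on their sum, so at a fixed $\imi$, raising $\fmi$ weakens the guarantee. For example, the least mean absolute deviation $\delta$ of the $p$-value, relative to a uniform variable, solves $\delta-1-\log\delta=\imi+\fmi$. For normal regression with a strongly log-concave prior, we also prove a sharp lower bound in the convex order that is free of the dimension. Consequently, an expansion can lower $\fmi$ without limit and leave the worst-case calibration unchanged, or raise both quantities and make a check arbitrarily conservative.
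\end{abstract}

\section{Introduction}

A posterior predictive check compares the data with replications from the fitted model. Its $p$-value can be so concentrated near $1/2$ that the check almost never rejects, and recalibrating it requires many refits. It is therefore useful to know which properties of a model prevent this concentration.

\citet{Cad} proposed to track the problem with a conditional mutual information, the falsifiability mutual information (FMI), paired with an identifiability mutual information (IMI). He proved that a large enough model expansion cannot increase both. He presents the FMI as a proxy, with lower values signalling a greater risk of underpowered checks. We study what the two quantities imply about the checks themselves.

\begin{enumerate}
\item[] \textbf{(Question 1) Given the IMI and FMI of a model, how conservative can one of its checks be?}
\item[] \textbf{(Question 2) Can a model be expanded indefinitely while all of its checks keep a fixed degree of calibration?}
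\end{enumerate}

Theorem \ref{thm:main} answers Question 1 exactly when the FMI is at least one bit in magnitude, and gives a lower bound otherwise. The answer is a nonincreasing function of the sum of the two quantities. Theorem \ref{thm:gauss} answers Question 2 positively for normal regression, where the worst check is governed by the largest signal-to-noise ratio.

\subsection{Posterior Predictive Checks}

A model is a joint law for data $Y$ and parameters $\Theta$. The prior is proper and may have atoms. The replicated dataset $Y'$ is a second draw from the sampling distribution, independent of $Y$ given $\Theta$.

\begin{definition}[Check]
A check is a model together with a real statistic $T$ for which $\P(T(Y)=T(Y'))=0$. Its $p$-value and its spread are
\[
p_T=\P\big(T(Y')\geq T(Y)\mid Y\big),\qquad \delta_T=4\,\E\left|p_T-\tfrac12\right|.
\]
\end{definition}

Two-sided checks are included by using $|T|$. Discrete statistics are included if ties are broken at random, since appending an independent uniform variable to each dataset changes no mutual information.

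By symmetry, $\E p_T=1/2$. \citet{Meng} proved that $\E\psi(p_T)\leq\int_0^1\psi$ for all convex $\psi$. In particular $\delta_T\leq1$, with equality for a uniform $p$-value. We seek bounds in the opposite direction.

Such bounds bear on power. Let $\beta=\P(p_T<\alpha)$ be the true level at threshold $\alpha$. Any dataset whose calibrated $p$-value \citep{HDS} is below $\beta$ has $p_T<\alpha$. So against every alternative, the uncalibrated test is at least as powerful as the calibrated test with threshold $\beta$.

\subsection{Identifiability and Falsifiability}

The IMI and FMI of \citet{Cad} are
\[
\imi=I(Y,\Theta),\qquad \fmi=-I(Y',\Theta\mid Y).
\]
We evaluate both at the \emph{full} parameter vector and assume $\imi<\infty$. (His comparison of a base model with an expansion evaluates the IMI at the shared parameters only.) As he notes, the chain rule gives
\begin{equation}\label{eq:S}
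S\stackrel{\mathrm{def}}{=}I(Y,Y')=\imi+\fmi .
\end{equation}
This is the information in the data about their replicate. See \citet{ESS} for its role in prediction.

\subsection{Related Work}

Upper bounds on the dispersion of $p_T$ are well understood. \citet{RDL} showed that every law allowed by Meng's theorem occurs for some parameter-dependent discrepancy. \citet{BR} extended Meng's bound $\P(p_T\leq\alpha)\leq2\alpha$ to finite Monte Carlo samples. Rubin-Delanchy and Lawson list the absence of a nontrivial lower bound as a limitation of their work, and explain that one would require restrictions on the setup. Conservativeness has been quantified asymptotically by \citet{RVV} and in particular models by \citet{BB}, \citet{HDS} and \citet{Gelman}. Its growth under expansion is studied in \citet{CadJoint}.

The only earlier information bound we know that covers all statistics is Lemma 1 of \citet{Cad}. After averaging over the data, it gives
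\[
\mathrm{Var}(p_T)\geq\tfrac1{12}-\big(1-e^{\fmi}\big).
\]
This is informative only for $\fmi>-\log(12/11)\approx-0.087$. Our bound on the spread is positive at all finite values of the IMI and FMI.

Our proofs use ideas from three other areas.
\begin{enumerate}
\item \citet{BDDF} found the copula of maximum entropy with a given diagonal. Our Lemma \ref{lem:info} extends their bivariate bound to allow conditioning on the whole dataset, and our extremal laws have their product form. An arbitrary symmetric copula need not come from a conditionally i.i.d.\ pair. We show that the optimizers for convex criteria do, and we identify the models.
\item The functional $G$ in Definition \ref{def:G} is a one-dimensional instance of the functional used to construct moment measures by \citet{CEK}.
\item For a linear model with a normal prior, the central inequality \eqref{eq:cutcomp} behind Theorem \ref{thm:gauss} is a form of the noise stability theorem of \citet{Borell85}. We derive the version we need from Gaussian isoperimetry, the contraction theorem of \citet{Caf}, and the crossing argument of \citet{KN}.
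\end{enumerate}

\subsection{Outline of Paper}

Section \ref{sec:toy} describes a conjugate model that turns out to be extremal. Section \ref{sec:main} states the results, and Section \ref{sec:ex} applies them to two expansions. Section \ref{sec:conc} discusses what remains open. Complete proofs are in the appendices.

\subsection{Notation}

Logarithms are natural. We write $I(\cdot,\cdot)$ for mutual information, $D(\cdot\|\cdot)$ for KL divergence, $h$ for differential entropy, and $H(q)=-q\log q-(1-q)\log(1-q)$. A prime on a random variable indicates its value for the replicated data. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$.

\section{A Toy Uniform Example}\label{sec:toy}

For $a>0$, consider the conjugate pair
\begin{equation}\label{eq:pareto}
Y\mid\Theta\sim\mathrm{uniform}(0,\Theta),\qquad \P(\Theta>\theta)=\theta^{-a}\quad(\theta\geq1),
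\end{equation}
with $T(y)=y$. The densities of $Y$ and of $(Y,Y')$ are
\[
\frac{a}{a+1}\max(y,1)^{-a-1}\qquad\text{and}\qquad\frac{a}{a+2}\max(y,y',1)^{-a-2}.
\]
It follows that
\[
p_T=1-\frac{a+1}{a+2}\min(Y,1)\geq\frac1{a+2}.
\]
At threshold $\alpha=1/(a+2)$, no observation, however large, leads to rejection. Similar floors in other models were noted by \citet{BB}.

After $n$ observations, $\log\Theta$ has a shifted exponential law with rate $a+n$, whose entropy is $1-\log(a+n)$. Hence
\begin{equation}\label{eq:paretoinfo}
\imi=\log\frac{a+1}{a},\qquad \fmi=-\log\frac{a+2}{a+1},\qquad S=\log\frac{(1-\alpha)^2}{1-2\alpha}.
\end{equation}
For $a=18$, the check has no power at threshold $0.05$, although the FMI is only about $-0.051$. Corollary \ref{cor:level} will show that no check, in any model, has the same floor with a smaller value of $S$.

\section{The Worst-Case Calibration of a Check}\label{sec:main}

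The example is one instance of a general pattern, which we first state informally.

\begin{itheorem}[Worst-Case Calibration]
For every check,
\[
\text{\textup{\textbf{dispersion of the $p$-value}}}\ \geq\ \text{\textup{\textbf{calibration floor}}}\,(\mathrm{IMI}+\mathrm{FMI}).
\]
The floor is an explicit nonincreasing function, traced out by uniform models. If the FMI is at least one bit in magnitude, knowing the IMI and FMI separately gives no better bound.
\end{itheorem}

\subsection{Information-Theoretic Background}

Besides the chain rule and the data processing inequality, we use two standard consequences of the nonnegativity of KL divergence. If $k\geq0$ has mean at most $1$ under the product of the laws of $A_1$ and $A_2$, then
\begin{equation}\label{eq:varlow}
I(A_1,A_2)\geq\E\log k(A_1,A_2).
\end{equation}
If $P_\theta$ is the sampling distribution and $Q_y$ is any Markov kernel on the data space, then
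\begin{equation}\label{eq:varup}
-\fmi\leq\E\,D(P_\Theta\,\|\,Q_Y).
\end{equation}
The quantities $\imi$, $\fmi$ and $S$ are additive over independent products of models.

We call the check with $\Theta\sim\normal(0,\sigma^2)$, $Y\mid\Theta\sim\normal(\Theta,1)$ and $T(y)=y$ the \emph{normal block} with variance $\sigma^2$. Here $(Y,Y')$ is bivariate normal with correlation $\rho=\sigma^2/(1+\sigma^2)$. Thus $p_T$ is strictly decreasing in $Y$, and
\begin{equation}\label{eq:block}
S=-\tfrac12\log(1-\rho^2),\quad \fmi=-\tfrac12\log(1+\rho),\quad p_T\stackrel{d}{=}\Phi\Big(\frac{Z}{\sqrt{1+2\sigma^2}}\Big).
\end{equation}
Three blocks with large variances already give $\fmi<-\log2$.

\subsection{Definitions of Quantities for Theorem \ref{thm:main}}

\subsubsection{Crossing Function}

Let $F_T$ be the marginal distribution function of $T(Y)$, and let $V=1-F_T(T(Y))$ be the prior predictive $p$-value. Since there are no ties, $F_T$ is continuous, $V$ is uniform, $V\neq V'$ almost surely, and $p_T=\P(V'<V\mid Y)$. The conditional distribution function $F_\theta(v)=\P(V\leq v\mid\Theta=\theta)$ is continuous for almost every $\theta$, so $F_\Theta(V)$ is also uniform.

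\begin{definition}[Crossing Function]
The crossing function of a check is
\[
c(v)=\P(V\leq v<V')=\E\big[F_\Theta(v)(1-F_\Theta(v))\big],\qquad 0\leq v\leq1.
\]
\end{definition}

This is the probability that the data lie in a tail of prior predictive mass $v$ and the replicate does not. It is linked to the $p$-value by an identity, and to $S$ by an inequality.

\begin{lemma}\label{lem:cut}
For every check, $c(v)=\E\big[(1-2p_T)\one\{V\leq v\}\big]$. In particular, $\delta_T\geq4\max_v c(v)$.
\end{lemma}

\begin{lemma}\label{lem:info}
For every check, $S+2\,\E H(p_T)\geq-1-\int_0^1\log c(v)\,dv$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\subsubsection{Calibration Floor}

A \emph{criterion} is a convex Lipschitz function $\psi:[0,1]\to\RR$. Smaller values of $\E\psi(p_T)$ correspond to more concentrated $p$-values.

\begin{definition}[Calibration Floor]\label{def:G}
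For a criterion $\psi$, put
\begin{equation}\label{eq:Psi}
\Psi(x)=\max_{0\leq q\leq1}\big\{(2q-1)x+2H(q)-\psi(q)\big\},\quad G(\psi)=\log\int_\RR e^{-\Psi(x)}dx.
\end{equation}
The calibration floor at $s\geq0$ is
\[
B_\psi(s)=\sup_{t>0}\frac{G(t\psi)-s}{t}.
\]
\end{definition}

Since $\Psi(x)-|x|$ is bounded, $G(\psi)$ is finite. For $\psi=0$ we get $\Psi_0(x)=2\log(2\cosh(x/2))$. Then $e^{-\Psi_0}$ is the logistic density, so $G(0)=0$ and $G(t\psi)\leq t\max\psi$. Thus $B_\psi$ is finite, convex and nonincreasing, and it is continuous on $(0,\infty)$.

\subsection{Main Result}

\begin{theorem}[Worst-Case Calibration]\label{thm:main}
Let $\psi$ be a criterion.
\begin{enumerate}[label=(\alph*)]
\item Every check satisfies
\begin{equation}\label{eq:main}
\E\psi(p_T)+\imi+\fmi\geq G(\psi).
\end{equation}
Consequently, $\E\psi(p_T)\geq B_\psi(\imi+\fmi)$.
\item Equality holds in \eqref{eq:main} for $Y\mid\Theta\sim\mathrm{uniform}(0,\Theta)$ and $T(y)=y$, under a prior that depends on $\psi$. This model has $\fmi\geq-\log2$.
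\item For all $i>j\geq\log2$, the infimum of $\E\psi(p_T)$ over checks with $\imi=i$ and $\fmi=-j$ equals $B_\psi(i-j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The full proof is in Appendix \ref{app:main}. In outline, we transform $V$ monotonically into a variable $X$ with density proportional to $e^{-\Psi}$. Symmetry turns $\E[(2p_T-1)X]$ into an integral of the crossing function, and Lemma \ref{lem:info} then gives (a).

For (b), we construct a joint density $r(\max(y,y'))$ that achieves equality. A density of this form is a mixture of uniform laws on squares when $r$ is nonincreasing. This monotonicity follows from the convexity of $\psi$.

For (c), we append many weakly identified parameters, which lower the FMI at almost no cost in $S$.
\end{proof}

\textit{Remarks.}
\begin{enumerate}
\item The condition $i>j$ in (c) excludes no model. Indeed $S\geq0$, and $S=0$ forces the sampling distribution to be almost surely constant, so that $\fmi=0$.
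\item It is essential that $T$ depend on the data alone. If $Y$ is standard normal and $\Theta$ is an independent fair sign, then $\imi=\fmi=0$, but the discrepancy $\Theta Y$ has $p$-value identically $1/2$.
\end{enumerate}

\subsection{Implications for Spread and Level}

The next three results are proved in Appendix \ref{app:cor}.

\begin{corollary}[Spread]\label{cor:spread}
Every check has $\delta_T>0$ and
\[
\delta_T-1-\log\delta_T\leq\imi+\fmi .
\]
Equality is attained for every value of $\delta_T$ in $(0,1]$. For $i>j\geq\log2$, the infimum of $\delta_T$ over checks with $\imi=i$ and $\fmi=-j$ is the root in $(0,1)$ of $\delta-1-\log\delta=i-j$.
\end{corollary}

For $S=0.1$, $1$ and $3$, the guaranteed spreads are about $0.62$, $0.16$ and $0.019$. At a fixed IMI, the worst-case spread strictly \emph{improves} as the FMI decreases through the range $\fmi\leq-\log2$. The reason is that a lower FMI then means weaker dependence between $Y$ and $Y'$, and a strongly conservative check needs the replicate to stay close to the data.

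\begin{corollary}[Checks That Never Reject]\label{cor:level}
Let $0<\alpha<1/2$. If $\P(p_T<\alpha)=0$, then
\[
\imi+\fmi\geq\log\frac{(1-\alpha)^2}{1-2\alpha}.
\]
Model \eqref{eq:pareto} with $a=1/\alpha-2$ attains equality.
\end{corollary}

We can also describe what each quantity guarantees alone.

\begin{proposition}\label{prop:single}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every check has $\delta_T\geq4e^{-2}\exp(-\imi)$, and the constant $4e^{-2}$ is best possible.
\item Every check has $\E H(p_T)\leq\frac12-\fmi$. Hence $\delta_T\geq\frac{2}{\log2}\big(\log2-\frac12+\fmi\big)$.
\item For $i>j\geq\frac12\log2$, the infimum of $\delta_T$ over checks with $\imi=i$ and $\fmi=-j$ lies between $e^{-1}e^{-(i-j)}$ and $e^{-(i-j)}$.
\end{enumerate}
\end{proposition}

Thus any finite IMI keeps the spread away from zero. The FMI alone does so when $-\fmi<\log2-\frac12\approx0.193$, and it does not when $-\fmi\geq\frac12\log2\approx0.347$.

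\subsection{Implications for Priors}

Because $S$ is additive, the floor in Theorem \ref{thm:main} usually decays exponentially with the number of parameters. By part (c), avoiding this decay requires information beyond the IMI and FMI. Curvature of the log prior can supply it.

\begin{theorem}[Dimension-Free Calibration]\label{thm:gauss}
Let $Y\mid\Theta\sim\normal(\mu(\Theta),\mathbb{I}_n)$, where $\mu:\RR^d\to\RR^n$ is $\ell$-Lipschitz and $\ell>0$. Let the prior have density $e^{-U}$, where $U(\theta)-\tau\|\theta\|^2/2$ is convex for some $\tau>0$. Put $\kappa=\sqrt{1+2\ell^2/\tau}$. Then every check of this model satisfies
\begin{equation}\label{eq:cx}
\E\psi(p_T)\geq\E\psi\big(\Phi(Z/\kappa)\big)\quad\text{for every criterion }\psi,
\end{equation}
and
\begin{equation}\label{eq:level}
\P(p_T<\alpha)\geq\frac{\Phi\big(\kappa\,\Phi^{-1}(\alpha)\big)}{1+\kappa^2}\quad\text{for }0<\alpha\leq\tfrac12 .
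\end{equation}
If $\mu(\theta)=\mathbb{X}\theta$, the prior is $\normal(0,\tau^{-1}\mathbb{I}_d)$, and $\ell$ is the largest singular value of $\mathbb{X}$, then some linear statistic has $p_T\stackrel{d}{=}\Phi(Z/\kappa)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

In the linear case, one statistic is therefore the most conservative among all tie-free statistics, for all criteria at once. Its level is the numerator in \eqref{eq:level}.

\section{Example Computations}\label{sec:ex}

We revisit two families of models from Section 4 of \citet{Cad}.

\subsection{Example 1: Linear Regression}

\subsubsection{Models}
The base model has $k$ orthonormal predictors, unit noise variance, and independent $\normal(0,\tau^{-1})$ coefficients. The expansion adds $k'$ such predictors, keeping the design orthonormal. We take $n\geq k+k'$.

\subsubsection{Effect on Information and Calibration}
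Each predictor contributes a normal block with variance $1/\tau$. By \eqref{eq:block}, the expansion lowers the FMI by
\[
\frac{k'}{2}\log\frac{2+\tau}{1+\tau},
\]
which is unbounded in $k'$. Both designs have $\ell=1$. By Theorem \ref{thm:gauss}, the most conservative $p$-value has the law of $\Phi(Z/\sqrt{1+2/\tau})$ in both models. A particular check may deteriorate under the expansion, but it cannot become more conservative in the convex order than the worst check of the base model.

\subsection{Example 2: Hierarchical Prior}

\subsubsection{Models}
There are two groups of $n$ independent normal observations with unit variance. In the base model the two group means are independent $\normal(0,\sigma_0^2)$ variables. The expansion replaces this prior with
\[
\Theta\mid\Lambda\sim\normal\left(0,\frac{\sigma_0^2}{\sqrt{1-\Lambda^2}}\begin{bmatrix}1&\Lambda\\\Lambda&1\end{bmatrix}\right),
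\]
where $\Lambda$ has a beta distribution with mean $\mu_\Lambda$. Put $\nu=n\sigma_0^2$ and suppose $\nu\geq1$.

Rotate the data so that the first two coordinates, $Y_+$ and $Y_-$, are proportional to the sum and the difference of the group totals. Given $\Lambda$, these are independent normal blocks with variances
\[
\nu_\pm=\nu\Big(\frac{1+\Lambda}{1-\Lambda}\Big)^{\pm1/2}.
\]
The other coordinates are independent noise. As $\mu_\Lambda\uparrow1$, we have $\Lambda\to1$ in probability, so $\nu_+\to\infty$ in probability and $\E\nu_-\to0$.

\subsubsection{Effect on Information and Calibration}
Here $I(Y,\Theta)=I(Y,(\Theta,\Lambda))$, so the IMI is the same for the shared and the full parameter vector. As Cademartori shows, the expansion raises it. In our notation, $\nu_+\nu_-=\nu^2$ gives
\[
\imi\geq\tfrac12\E\log\big[(1+\nu_+)(1+\nu_-)\big]>\log(1+\nu)=\imi_{\mathrm{base}}.
\]

He finds numerically that the FMI also rises for large $\mu_\Lambda$. To prove this, apply \eqref{eq:varup} with a kernel that draws $Y_+'$ from $\normal(Y_+,2)$ and all other coordinates independently from $\normal(0,1)$. This gives
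\[
-\fmi\leq\tfrac12\log2+\tfrac12\E\nu_-\ \longrightarrow\ \tfrac12\log2<\log\tfrac32\leq\log\frac{1+2\nu}{1+\nu}=-\fmi_{\mathrm{base}}.
\]

Now check the grand mean, taking $T=Y_+$. Its $p$-value is the conditional mean, given $Y$, of $\P(Y_+'\geq Y_+\mid Y,\Lambda)$. By Jensen's inequality and \eqref{eq:block}, with $Z$ independent of $\Lambda$,
\[
\delta_T\leq4\,\E\left|\Phi\Big(\frac{Z}{\sqrt{1+2\nu_+}}\Big)-\frac12\right|<4\,\E\left|\Phi\Big(\frac{Z}{\sqrt{1+2\nu}}\Big)-\frac12\right|.
\]
By Theorem \ref{thm:gauss}, the right side is the least spread of any check of the base model. The middle expression tends to $0$ as $\mu_\Lambda\uparrow1$. So this expansion can raise both the IMI and the FMI while making the check of the grand mean arbitrarily conservative.

\section{Conclusions}\label{sec:conc}

Once the FMI is at least one bit in magnitude, the guarantee that the IMI and FMI give for a convex measure of calibration is exactly a function of their sum. Beyond that point, a higher FMI should not be read as protection against conservative checks. The trade-off theorem of \citet{Cad} is unaffected as a statement about mutual information, but the two examples show that worst-case calibration need not follow the FMI. In normal regression with a strongly log-concave prior, it is enough to bound the largest signal-to-noise ratio.

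Two questions are unresolved. For $-\fmi<\log2$, we have bounds but no exact formula for the worst case. In particular, the value of $-\fmi$ at which the FMI alone stops protecting the spread is located only within $[\log2-\frac12,\frac12\log2]$. We also have not determined the least possible level at a given $S$, a nonconvex criterion, beyond deciding when it can be zero. Finally, our results concern the loss from not calibrating a check. Whether the calibrated check detects a given alternative still depends on the statistic.

\appendix

\section{Proofs of Lemmas \ref{lem:cut} and \ref{lem:info}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
The pair $(V,V')$ is exchangeable and has no ties, so
\[
\E\big[p_T\one\{V\leq v\}\big]=\P(V'<V\leq v)=\tfrac12\P(V\leq v,\,V'\leq v)=\tfrac12\big(v-c(v)\big).
\]
This is the identity. Since $1-2p_T$ has mean zero, $c(v)\leq\E(1-2p_T)_+=\delta_T/4$.
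\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Let $O=\one\{V'<V\}$. This is a fair bit determined by $(Y,Y')$. We have $\P(O=1\mid Y)=p_T$, and $\P(O=0\mid Y')$ has the same law as $p_T$. Therefore
\[
I(Y,O)=\log2-\E H(p_T),\qquad I(Y,O\mid Y')=\E H(p_T).
\]
Expanding $I(Y,(Y',O))$ by the chain rule in both orders gives
\begin{equation}\label{eq:order}
S+2\,\E H(p_T)-\log2=I(Y,Y'\mid O)\geq I(V,V'\mid O)=I(V_-,V_+),
\end{equation}
where $V_-=\min(V,V')$ and $V_+=\max(V,V')$. The last step uses exchangeability.

The variables $V_\pm$ have densities $b_\pm$ with $b_-+b_+=2$, and $\P(V_-\leq v<V_+)=2c(v)$. For $\epsilon>0$, put
\[
\lambda(v)=\frac{b_+(v)}{2c(v)+\epsilon},\qquad k(u,w)=\frac{\one\{u<w\}}{2c(w)+\epsilon}\exp\Big(-\int_u^w\lambda\Big).
\]
For each $u$, we have $\int k(u,w)b_+(w)\,dw=1-\exp(-\int_u^1\lambda)\leq1$. By \eqref{eq:varlow} and Fubini's theorem,
\[
I(V_-,V_+)\geq-\int_0^1b_+\log(2c+\epsilon)-\int_0^12c\lambda\geq-\int_0^1b_+\log(2c+\epsilon)-1.
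\]
Reflecting the unit interval gives the same bound with $b_-$ in place of $b_+$. Averaging the two bounds and letting $\epsilon\downarrow0$ yields
\[
I(V_-,V_+)\geq-1-\log2-\int_0^1\log c .
\]
Together with \eqref{eq:order}, this proves the lemma. In particular, $\log c$ is integrable.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $G=G(\psi)$, and let $m=e^{-\Psi-G}$. This is a positive probability density with exponential tails. Let $M$ be its distribution function.

\subsection{The Lower Bound}

Put $X=M^{-1}(V)$ and $X'=M^{-1}(V')$, both of which have density $m$. Since $2p_T-1=\E[\sgn(X-X')\mid Y]$, exchangeability gives
\[
\E[(2p_T-1)X]=\tfrac12\E|X-X'|=\int_\RR c(M(x))\,dx=\E\,\frac{c(V)}{m(X)}.
\]
The inequality $z\geq1+\log z$ now gives
\[
\E[(2p_T-1)X]\geq1+\int_0^1\log c+\E\Psi(X)+G.
\]
By the definition of $\Psi$, we have $\psi(p_T)\geq(2p_T-1)X+2H(p_T)-\Psi(X)$. Taking expectations and applying Lemma \ref{lem:info},
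\[
\E\psi(p_T)\geq G+1+\int_0^1\log c+2\,\E H(p_T)\geq G-S.
\]
This is \eqref{eq:main}. Applying it to $t\psi$ for all $t>0$ completes the proof of (a).

\subsection{The Extremal Model}

\textit{Construction.} The objective in \eqref{eq:Psi} is strictly concave, with slope $+\infty$ at $0$ and $-\infty$ at $1$. It has a unique maximizer $q(x)\in(0,1)$, characterized by
\begin{equation}\label{eq:foc}
2\gamma(x)\in\partial\psi(q(x)),\qquad\text{where }\gamma(x)=x-\logit q(x).
\end{equation}
By uniqueness, the convex function $\Psi$ is differentiable with $\Psi'=2q-1$. Hence $q$ is continuous and nondecreasing.

The continuous function $\gamma$ is bounded because $\psi$ is Lipschitz. It is also nondecreasing. To see this, take $x_1<x_2$. If $q(x_1)=q(x_2)$, the claim follows from the definition of $\gamma$. Otherwise it follows from \eqref{eq:foc} and the monotonicity of $\partial\psi$.

Define
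\[
y(x)=e^{-(x+\Psi(x))/2},\qquad w(x)=e^{(x-\Psi(x))/2-G},
\]
so that
\[
yw=m,\qquad \frac{dy}{dx}=-qy,\qquad \frac{dw}{dx}=(1-q)w.
\]
Since $\Psi(x)-|x|$ is bounded, $y$ is a decreasing $C^1$ bijection from $\RR$ onto a bounded interval $(0,y_0)$, and $w(-\infty)=0$. Define $r$ on $(0,\infty)$ by
\begin{equation}\label{eq:r}
r(y(x))=e^{\gamma(x)-G}=\frac{1-q(x)}{q(x)}\cdot\frac{w(x)}{y(x)},
\end{equation}
with $r=0$ on $[y_0,\infty)$. This function is bounded, right-continuous and nonincreasing. So there is a finite measure $\omega$ on $(0,y_0]$ with $\omega((u,\infty))=r(u)$. We take the prior $\pi(d\theta)=\theta^2\omega(d\theta)$, and verify below that it has mass one.

\textit{The $p$-value.} Mixing the uniform laws on $(0,\theta)^2$ over $\pi$ gives the density $r(\max(u,u'))$. By \eqref{eq:r}, $dw/dx=-r(y)\,dy/dx$, and hence $\int_{y(x)}^\infty r=w(x)$. The marginal density $f$ therefore satisfies
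\[
f(y(x))=y(x)\,r(y(x))+w(x)=\frac{w(x)}{q(x)}.
\]
It follows that $f(y(x))\,|dy/dx|=m(x)$. Thus $\pi$ is a probability measure, and $Y=y(X)$ for a variable $X$ with density $m$. Moreover,
\[
p_T=\frac{w(X)}{f(Y)}=q(X).
\]

\textit{The information.} Abbreviate $q=q(X)$, and recall that $\E q=1/2$. Since $\P(Y'<Y\mid Y)=1-q$,
\begin{align*}
S&=\E\log r(\max(Y,Y'))-2\,\E\log f(Y)\\
&=\E\big[2(1-q)(X-\logit q-G)\big]+\E\big[\Psi(X)-X+2G+2\log q\big]\\
&=G+\E\big[\Psi(X)-(2q-1)X-2H(q)\big]\\
&=G-\E\psi(q).
\end{align*}
All terms are integrable, since they are $O(1+|X|)$. This is equality in \eqref{eq:main}.

Finally, $W=\log(\Theta/Y)$ and $W'=\log(\Theta/Y')$ are independent standard exponential variables. In \eqref{eq:varup}, let $Q_Y$ give $\log Y'$ the Laplace density $z\mapsto\frac12e^{-|z-\log Y|}$. Then
\[
-\fmi\leq-\E W'+\log2+\E|W-W'|=\log2.
\]
In particular $\imi=S-\fmi$ is finite. This proves (b).

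\subsection{Prescribing the IMI and FMI}

\begin{lemma}\label{lem:pad}
Suppose a check has $S<i-j$ and $-\fmi\leq j$. Then some check with $\imi=i$ and $\fmi=-j$ has a $p$-value with the same law.
\end{lemma}

\begin{proof}
We take products with independent models and let $T$ ignore the new data, which leaves $p_T$ unchanged. Let $\Delta=j+\fmi\geq0$. If $\Delta>0$, append $d$ normal blocks with $\rho=e^{2\Delta/d}-1$, where $d$ is large. By \eqref{eq:block}, this lowers the FMI by exactly $\Delta$ and raises $S$ by $O(1/d)$. For large $d$ we still have $S<i-j$.

Next append a parameter with finitely many values that is observed without error. It contributes nothing to the FMI and contributes its entropy to $S$. Choose that entropy to make $S=i-j$.
\end{proof}

We now prove (c). The lower bound is part (a). For $t\geq0$, let $e_t$ and $s_t$ be the values of $\E\psi(p_T)$ and $S$ in the extremal model for $t\psi$. With subscripts indicating that criterion,
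\[
e_t=\int_\RR\psi(q_t(x))\,m_t(x)\,dx,\qquad s_t=G(t\psi)-te_t .
\]
The unique maximizer $q_t(x)$ is continuous in $t$, and $|\Psi_t-\Psi_u|\leq|t-u|\max|\psi|$. By dominated convergence, $e_t$ and $s_t$ are continuous. Also $s_0=0$.

Fix $0<s<i-j$. If $s_t=s$ for some $t>0$, then $e_t=(G(t\psi)-s)/t\leq B_\psi(s)$. Otherwise $0\leq s_t<s$ for all $t$, and
\[
e_t=\frac{G(t\psi)-s_t}{t}\leq B_\psi(s)+\frac{s}{t}\qquad\text{for all }t>0.
\]
In either case, for every $\epsilon>0$ there is a check with
\[
S\leq s,\qquad -\fmi\leq\log2\leq j,\qquad \E\psi(p_T)\leq B_\psi(s)+\epsilon.
\]
By Lemma \ref{lem:pad}, the infimum in (c) is at most $B_\psi(s)$. Letting $s\uparrow i-j$ and using the continuity of $B_\psi$ completes the proof. \qed

\section{Proofs of the Corollaries and Proposition \ref{prop:single}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:spread}]
Take $\psi(q)=2|2q-1|$, so that $\E\psi(p_T)=\delta_T$. For the criterion $t\psi$, condition \eqref{eq:foc} gives $\Psi(x)=\Psi_0((|x|-2t)_+)$. Since $e^{-\Psi_0(0)}=1/4$, we obtain $G(t\psi)=\log(1+t)$. Theorem \ref{thm:main}(a) then says that
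\[
S\geq\log(1+t)-t\delta_T\qquad\text{for all }t\geq0.
\]
This forces $\delta_T>0$. The right side is maximized at $t=1/\delta_T-1$, where it equals $\delta_T-1-\log\delta_T$.

In the extremal model for $t\psi$, the law of $p_T$ is a mixture of the uniform law, with weight $1/(1+t)$, and an atom at $1/2$. Its spread is $1/(1+t)$, so equality holds.

Finally, let $\delta\in(0,1)$ solve $\delta-1-\log\delta=s$. Then $\log(1+t)-s\leq t\delta$ for all $t>0$, with equality at $t=1/\delta-1$. Hence $B_\psi(s)=\delta$, and Theorem \ref{thm:main}(c) gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:level}]
Take $\psi(q)=2t(\alpha-q)_+$ and put $x_0=\logit\alpha$. By \eqref{eq:foc},
\[
\Psi(x)=\begin{cases}
\Psi_0(x+t)+(1-2\alpha)t,& x<x_0-t,\\
\Psi_0(x_0)+(1-2\alpha)(x_0-x),& x_0-t\leq x\leq x_0,\\
\Psi_0(x),& x>x_0.
\end{cases}
\]
Integrating, and using $e^{-\Psi_0(x_0)}=\alpha(1-\alpha)$, we find that \eqref{eq:main} becomes
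\[
S+2t\,\E(\alpha-p_T)_+\geq\log\Big[1+\frac{\alpha^2}{1-2\alpha}\big(1-e^{-(1-2\alpha)t}\big)\Big].
\]
If $\P(p_T<\alpha)=0$, the expectation vanishes, and we let $t\to\infty$. The equality case is \eqref{eq:paretoinfo}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
(a) Put $\bar c=\int_0^1c=\frac12\E|V-V'|>0$. The function $k(v,\theta)=F_\theta(v)(1-F_\theta(v))/\bar c$ has mean one under the product of the laws of $V$ and $\Theta$. Since $F_\Theta(V)$ is uniform, \eqref{eq:varlow} and Lemma \ref{lem:cut} give
\[
\imi\geq I(V,\Theta)\geq-2-\log\bar c\geq-2-\log(\delta_T/4).
\]

For sharpness we use logistic noise, which maximizes entropy at a given mean absolute difference \citep{Hosking}. Let $Y=\Theta+W$, with $W$ standard logistic and $\Theta$ independent and uniform on $(-L/2,L/2)$. Take $T(y)=-y$, so that $V=F_Y(Y)$.

The logistic distribution function $F$ satisfies $F'=F(1-F)$. Hence $c(F_Y(y))$ equals the marginal density of $Y$, which is unimodal and at most $1/L$. Here $p_T$ is a function of $V$, so Lemma \ref{lem:cut} gives $1-2p_T=c'(V)$. Thus
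\[
\delta_T=2\int_0^1|c'|=4\max c\leq4/L.
\]
Comparing the law of $Y$ with the density $(L+2)^{-1}e^{-(|y|-L/2)_+}$ gives
\[
h(Y)\leq\log(L+2)+\E(|Y|-L/2)_+\leq\log(L+2)+\frac{\E W^2}{2L}.
\]
Since $\imi=h(Y)-h(W)=h(Y)-2$, we conclude that $\delta_T\exp(\imi)\leq4e^{-2}(1+o(1))$ as $L\to\infty$.

(b) With $O=\one\{V'<V\}$, data processing gives
\[
-\fmi\geq I(O,\Theta\mid Y)=\E H(p_T)-\E H(F_\Theta(V))=\E H(p_T)-\tfrac12 .
\]
By concavity, $H(q)\geq(1-|2q-1|)\log2$. Thus $\E H(p_T)\geq(1-\delta_T/2)\log2$, which gives the bound on $\delta_T$.

(c) Corollary \ref{cor:spread} gives $\log\delta_T\geq-1-S$. For the upper bound, fix $0<s<i-j$ and take the normal block with $1-\rho^2=e^{-2s}$. It has $S=s$ and $-\fmi<\frac12\log2$. Since $p_T<1/2$ exactly when $Y>0$, Lemma \ref{lem:cut} gives
\[
\delta_T=4\,\P(Y>0>Y')=\frac2\pi\arccos\rho=\frac2\pi\arcsin(e^{-s})\leq e^{-s}.
\]
Apply Lemma \ref{lem:pad} and let $s\uparrow i-j$.
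\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Let $\Xi$ be standard normal in $\RR^d$. We use two published results.
\begin{enumerate}
\item \emph{Contraction} \citep{Caf}. A probability density $e^{-U}$ with $U-\tau\|\cdot\|^2/2$ convex is the density of $\zeta(\Xi)$ for some $\tau^{-1/2}$-Lipschitz map $\zeta$.
\item \emph{Isoperimetry} \citep{Borell75,ST}. If $C_u$ is the closed $u$-neighborhood of a closed set $C$, then $\Phi^{-1}(\P(\Xi\in C_u))\geq\Phi^{-1}(\P(\Xi\in C))+u$.
\end{enumerate}
Put $\sigma=\ell/\sqrt\tau$. Let $c^*$ and $p^*$ be the crossing function and the $p$-value of the normal block with variance $\sigma^2$. By \eqref{eq:block}, $p^*\stackrel{d}{=}\Phi(Z/\kappa)$.

\subsection{Comparison of Crossing Functions}

We first show that
\begin{equation}\label{eq:cutcomp}
c(v)\geq c^*(v)\qquad\text{for }0<v<1.
\end{equation}
Write $\{V\leq v\}=\{Y\in A\}$. Neither $A$ nor its complement is Lebesgue null, so the probability $N_z(A)$ of $A$ under $\normal(z,\mathbb{I}_n)$ lies in $(0,1)$. The Neyman--Pearson lemma gives
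\[
\Phi^{-1}(N_{z_1}(A))\leq\Phi^{-1}(N_{z_2}(A))+\|z_1-z_2\|.
\]
Representing $\Theta$ as $\zeta(\Xi)$, we can therefore write $F_\Theta(v)=\Phi(g(\Xi))$ with $g$ a $\sigma$-Lipschitz function. Call this random variable $K$. Its counterpart in the normal block is $K^*=\Phi(b+\sigma Z)$ for a constant $b$. Both have mean $v$.

The $u$-neighborhood of $\{g\leq t\}$ lies in $\{g\leq t+\sigma u\}$. By isoperimetry, the extended-real function
\[
t\mapsto\Phi^{-1}\big(\P(g(\Xi)\leq t)\big)-\frac{t-b}{\sigma}
\]
is nondecreasing. So for some $u_0\in[0,1]$, the difference $\Delta(u)=\P(K\leq u)-\P(K^*\leq u)$ is nonpositive on $(0,u_0)$ and nonnegative on $(u_0,1)$. Equality of the means gives $\int_0^1\Delta=0$, and thus
\[
\E(K^*)^2-\E K^2=\int_0^12u\,\Delta(u)\,du=\int_0^12(u-u_0)\Delta(u)\,du\geq0.
\]
Since $c(v)=v-\E K^2$ and $c^*(v)=v-\E(K^*)^2$, this proves \eqref{eq:cutcomp}.

\subsection{Convex Order}

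Fix $\alpha\in(0,1)$ and let $v=\beta(\alpha)$, where
\[
\beta(\alpha)=\P(p^*\leq\alpha)=\Phi\big(\kappa\Phi^{-1}(\alpha)\big).
\]
By Lemma \ref{lem:cut} and \eqref{eq:cutcomp},
\begin{align}
\E(\alpha-p_T)_+&\geq\E\big[(\alpha-p_T)\one\{V\leq v\}\big]=(\alpha-\tfrac12)v+\tfrac12c(v)\nonumber\\
&\geq(\alpha-\tfrac12)v+\tfrac12c^*(v)=\E(\alpha-p^*)_+.\label{eq:hinge}
\end{align}
The last equality holds because the events $\{V\leq v\}$ and $\{p^*\leq\alpha\}$ coincide in the normal block. Every criterion is an affine function plus a nonnegative mixture of the functions $q\mapsto(\alpha-q)_+$. Since $\E p_T=\E p^*$, this proves \eqref{eq:cx}.

In the linear model with a normal prior, the singular value decomposition splits the data into independent normal blocks and noise. If $u$ is a leading left singular vector, then $T(y)=u^Ty$ is the observation in a block with variance $\ell^2/\tau$. Its $p$-value has the law of $p^*$.

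\subsection{Level}

Let $R=\varphi/\Phi$. For $z<0$, the ratio
\[
\frac{|z|}{R(z)}=\int_0^\infty e^{-w-w^2/(2z^2)}dw
\]
increases with $|z|$, so $R(\kappa z)\leq\kappa R(z)$. With $z=\Phi^{-1}(u)$ and $u<1/2$, this gives
\[
\frac{d\log\beta(u)}{d\log u}=\frac{\kappa R(\kappa z)}{R(z)}\leq\kappa^2 .
\]
Hence $\beta(u)\geq\beta(\alpha)(u/\alpha)^{\kappa^2}$ for $0<u\leq\alpha\leq1/2$. By \eqref{eq:hinge},
\[
\alpha\,\P(p_T<\alpha)\geq\E(\alpha-p_T)_+\geq\int_0^\alpha\beta(u)\,du\geq\frac{\alpha\,\beta(\alpha)}{1+\kappa^2},
\]
which is \eqref{eq:level}. \qed

\end{document}
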